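\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\mn}[1]{|\!|\!|#1|\!|\!|}

\title{\Large Equilibrium Selection without Uniform Convergence: Nearly Dimension-Free Sample Bounds for Nonsmooth Games under Gaussian Shocks of Known Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample bounds for stochastic games that are free of the dimension $n$ rely on structure such as contractivity, monotonicity or potentiality. Without such structure, the available tool is uniform convergence, which requires order $n\sigma^2\epsilon^{-2}$ scenarios at noise level $\sigma$. We show that the factor $n$ can be reduced exponentially. First, we consider arbitrary games with Lipschitz, weakly convex and possibly nonsmooth objectives on compact convex sets, perturbed by Gaussian shocks of known covariance. We prove that $\mathcal O(\sigma^2\epsilon^{-2}(\log n+\log\log Q)^2)$ scenarios suffice to find a profile with Moreau residual $\epsilon$, where $Q$ is polynomial in $1/\epsilon$ and the scale parameters. This is optimal up to the squared logarithm. Second, for smooth bounded shocks of arbitrary unknown law, we obtain the same dependence on $n$ once the sample size exceeds a threshold $e^{\mathcal O(n\log n)}$. Both results follow from a selection theorem: if each candidate value of a Gaussian mean is assigned one of $K$ linear tests of unit variance, then some estimator has error $\mathcal O(\log\log K)$ in the test assigned to its own output. The results are statistical, and the selection rules are not computationally efficient.
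\end{abstract}

\textbf{Key words.} nonsmooth games, quasi-Nash equilibria, non-monotone games, sample complexity, selection bias

\section{Introduction}

An equilibrium computed from data depends on the same data that are used to certify it. Among many candidate profiles, some look like equilibria only because the sampling error is unusually large there. This paper asks how much data is needed to avoid them. We consider the $N$-player game in which player $i$ solves
\begin{equation}\label{game}
\min_{x_i\in X_i} f_i(x_i,x_{-i})\triangleq \E\big[\tilde f_i(x_i,x_{-i},\xi)\big],
\end{equation}
where $X_i\subseteq\R^{n_i}$ is nonempty, compact and convex, $X\triangleq\prod_iX_i$, and $n\triangleq\sum_in_i$. The function $f_i(\bullet,x_{-i})$ is weakly convex and may be nonsmooth.

A \emph{rule} observes $m$ independent \emph{scenarios} $(\tilde f_i(\bullet,\xi_j))_{i\in[N]}$, $j\in[m]$, and returns a point of $X$. It may randomize, and it may evaluate each scenario as often as it likes. This is the setting of sample average approximation (SAA), called the global oracle model in \cite{foster}.

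\subsection{Related work}

There are two main sources of sample bounds for \eqref{game}.

(I) \emph{Structure in the game.} Stochastic approximation gives dimension-free bounds for monotone problems \cite{jnt} and for a single weakly convex player \cite{dd19}. Best-response schemes give such bounds under contractivity \cite{lsps}. Xiao and Shanbhag \cite{xs} extend best-response schemes to nonsmooth and weakly convex games by Moreau smoothing. They seek complexity guarantees for nonsmooth, non-monotone games under verifiable assumptions, and obtain them when the smoothed game is contractive or has a potential. Some structure is needed for efficient \emph{computation}: general fixed-point problems \cite{hpv} and nonconvex-nonconcave min-max problems \cite{bcch} require exponentially many evaluations. This does not tell us whether structure is needed for efficient use of \emph{data}.

(II) \emph{Uniform convergence.} SAA needs no such structure \cite{sdr,xz}. Its analysis controls the sampling error at all profiles at once, and the resulting sample sizes grow at least linearly in $n$. See \cite{dd22,tr} for uniform laws for subgradients and their limits. Convex optimization is known to be learnable without uniform convergence \cite{ssss}, but the proof uses stability of a regularized minimizer, which general games lack.

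\begin{tcolorbox}
\textbf{Gap:} For games without contractive, monotone, potential or similar structure, we know of no sample bound that improves on uniform convergence, even under Gaussian noise.
\end{tcolorbox}

The difficulty is one of selection bias. The general bound for selecting among $K$ Gaussian statistics is of order $\sqrt{\log K}$, and it improves when the selection uses little information \cite{rz}. The Bayesian form of our problem is close to Bayesian adaptive data analysis \cite{elder}, and to Eldan's decompositions of a measure into pieces with small \emph{averaged} covariance \cite{eldan}. We need the covariance of a typical piece to be small in its own worst direction. Our proof uses four known tools: the optimality condition for mixture likelihoods and rate-distortion channels \cite{lindsay,rose}, the splitting of a Gaussian observation into independent copies \cite{ry}, Gaussian integration by parts \cite{stein}, and Wald's minimax argument \cite{wald}. To our knowledge, their combination in Proposition \ref{decomp} is new.

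\subsection{Outline and contributions}

Section \ref{prelim} contains preliminaries. Section \ref{select} proves the selection theorem, and Section \ref{games} applies it to games. Section \ref{lower} gives lower bounds, and Section \ref{concl} concludes. Table \ref{tab} summarizes the bounds.

\vspace{5pt}
(I) \textbf{Estimation in a self-selected direction.} Let $y$ be Gaussian with known covariance and with mean $w$ in a compact convex set $W$. Suppose each $v\in W$ is assigned, in an arbitrary way, one of $K$ linear tests $B(v)$ of unit variance. We show that some estimator $\widehat w\in W$ makes $\|B(\widehat w)(\widehat w-w)\|$ of order $\log\log K$ for every $w$ (Theorem \ref{selection}). In a game, $v$ is a candidate for the expected game, and $B(v)$ evaluates the players' gradients at an equilibrium of $v$. The estimate may be poor at many profiles, but it is accurate at its own equilibrium.

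\vspace{5pt}
(II) \textbf{Nonsmooth weakly convex games without structure.} (II.A) \emph{Gaussian shocks of known covariance.} At every accuracy, the factor $n$ of uniform convergence can be replaced by $(\log n+\log\log Q)^2$ (Theorem \ref{main}). The covariance is otherwise arbitrary. The class includes non-monotone convex games and smooth nonconvex-nonconcave zero-sum games. (II.B) \emph{Smooth bounded shocks of unknown law.} Gaussianity and knowledge of the covariance can both be dropped above an explicit, exponentially large sample size. For fixed bounds on the shocks, the asymptotic error is therefore $\mathcal O(\sigma\log n/\sqrt m)$, uniformly over the class (Theorem \ref{free}).

\vspace{5pt}
(III) \textbf{Comparisons.} Under the assumptions of (II.A), every rule needs order $\sigma^2\epsilon^{-2}$ scenarios. SAA can need order $n\sigma^2\epsilon^{-2}$, and so can every rule that seeks a global Nash equilibrium of a weakly convex game (Proposition \ref{lb}).

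\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Structure & Shocks & Scenarios & Efficient\\
\midrule
MS-SSBR \cite{xs} & contractive & bounded & $\approx N\epsilon^{-2}$ & yes\\
MS-SABR \cite{xs} & potential & bounded & $\approx N^2\epsilon^{-6}$ & yes\\
Uniform convergence & none & light-tailed & $\approx n\epsilon^{-2}$ & no\\
Theorem \ref{main} & none & Gaussian, known covariance & $\approx\epsilon^{-2}\log^2n$ & no\\
Theorem \ref{free} & none & smooth, bounded, unknown law & $\epsilon^{-2}\log^2n+e^{\mathcal O(n\log n)}$ & no\\
\bottomrule
\end{tabular}
\caption{Sample bounds for weakly convex games, with other parameters suppressed. The first two rows count oracle calls per player, for the criteria used in \cite{xs}.}\label{tab}
\end{table}

\noindent\textbf{Notation.} The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural unless indicated. The letter $C$ denotes absolute constants that may change from line to line. An $h$-net of a set is a subset that is within distance $h$ of all its points. A set of diameter at most $D$ in $\R^n$ has an $h$-net with at most $(1+2D/h)^n$ points.

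\section{Preliminaries}\label{prelim}

\subsection{Moreau residuals and quasi-Nash equilibria}

Let $X$ have diameter at most $D$. Fix $r\in(0,D]$, and let $X^r$ be the open $r$-neighborhood of $X$. The \emph{shocks} are $Z_i\triangleq\tilde f_i-f_i$, and we write $\zeta\triangleq(\nabla_{x_i}Z_i)_{i\in[N]}$.

\vspace{5pt}
\emph{Assumption A.} (A1) Each $f_i$ is $G$-Lipschitz on $X^r$, and $f_i+\frac\rho2\|x_i\|^2$ is convex in $x_i$ there. (A2) Each $Z_i(\bullet,\xi)$ is Lipschitz on $X^r$ with a square-integrable modulus, and $\E\|\zeta(x,\xi)\|^2\le\sigma^2$ for almost every $x\in X^r$, where $\sigma>0$.
\vspace{5pt}

Fix $\eta>0$ with $\eta\rho\le\frac12$. Define
\[
P_i(x)\triangleq\operatorname*{argmin}_{u\in X_i}\Big\{f_i(u,x_{-i})+\tfrac1{2\eta}\|u-x_i\|^2\Big\},\qquad R(x)\triangleq\tfrac1\eta\|x-P(x)\|.
\]
The \emph{Moreau residual} $R(x)$ is the norm of the stacked gradients of the Moreau envelopes of $f_i(\bullet,x_{-i})+\mathbf 1_{X_i}$. It vanishes exactly when each $x_i$ is stationary against $x_{-i}$, that is, when $x$ is a quasi-Nash equilibrium (QNE) \cite{ps}. We also use the \emph{Nash gap}
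\[
\Psi(x)\triangleq\sum_i\Big[f_i(x)-\min_{u\in X_i}f_i(u,x_{-i})\Big].
\]

\subsection{A certificate that is linear in the game}

The Moreau envelope is not linear in $f_i$, so we certify small residuals through local averages. For $0<\delta<r$, let $f_i^\delta(x)$ be the average of $f_i$ over the ball of radius $\delta$ about $x$, and put
\[
V(x)\triangleq(\nabla_{x_i}f_i^\delta(x))_{i\in[N]},\qquad \gap(z,b)\triangleq\max_{u\in X}\langle b,z-u\rangle .
\]
The uniform densities on two such balls with centers $x,x'$ are within $n\|x-x'\|/\delta$ in $L^1$. Hence, on $X$,
\begin{equation}\label{Vreg}
\|V(x)\|\le\sqrt NG,\qquad \|V(x)-V(x')\|\le (n\sqrt NG/\delta)\|x-x'\|.
\end{equation}
The same operation applied to a scenario gives the observable field $V+\zeta^\delta(\bullet,\xi)$, where $\zeta^\delta$ is the local average of $\zeta$. By (A2) and Jensen's inequality, $\E\zeta^\delta(x,\xi)=0$ and $\E\|\zeta^\delta(x,\xi)\|^2\le\sigma^2$ for all $x\in X$. We also recall that every continuous $F:X\to\R^n$ has a point $x$ with $\gap(x,F(x))=0$ \cite{hs}.

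\begin{lemma}\label{transfer}
Suppose (A1) holds. For $z\in X$ and $b\in\R^n$, let $\Delta\triangleq\|b-V(z)\|$ and $\kappa\triangleq\gap(z,b)+2NG\delta$. Then $R(z)\le2\Delta+\sqrt{2\kappa/\eta}$. If $\rho=0$, then also $\Psi(z)\le D\Delta+\kappa$.
\end{lemma}
\begin{proof}
The function $f_i^\delta$ is $\rho$-weakly convex in $x_i$ and is within $G\delta$ of $f_i$. Thus, for all $u\in X$,
\begin{align}
\sum_i[f_i(z)-f_i(u_i,z_{-i})]&\le\langle V(z),z-u\rangle+\tfrac\rho2\|z-u\|^2+2NG\delta\notag\\
&\le\Delta\|z-u\|+\tfrac\rho2\|z-u\|^2+\kappa.\label{sub}
\end{align}
This proves the second claim. Now take $u=P(z)$ and $t=\|z-u\|$. Each proximal objective is $(\eta^{-1}-\rho)$-strongly convex, so the left side of \eqref{sub} is at least $(\eta^{-1}-\rho/2)t^2$. Therefore $t^2/(2\eta)\le\Delta t+\kappa$, which gives $t\le2\eta\Delta+\sqrt{2\eta\kappa}$.
\end{proof}

\subsection{Sub-Gaussian clusters}

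The next lemma is the optimality condition for a Gaussian mixture likelihood \cite{lindsay,rose}. We include a proof because we need the form of the conditional law.

\begin{lemma}\label{cluster}
Let $u$ be a random vector in $\R^q$ with $\E\|u\|^2<\infty$. Let $s>0$ and $k_c(u)\triangleq e^{-\|u-c\|^2/(2s)}$. There is a probability measure $\nu$ on $\R^q$ with the following property. If, given $u$, the label $c$ is drawn from
\begin{equation}\label{channel}
\frac{k_c(u)\,\nu(dc)}{p_\nu(u)},\qquad p_\nu(u)\triangleq\int k_{c'}(u)\,\nu(dc'),
\end{equation}
then, almost surely,
\begin{equation}\label{subg}
\E\big[e^{\langle h,u-c\rangle}\mid c\big]\le e^{s\|h\|^2/2}\quad\text{for all }h\in\R^q.
\end{equation}
In particular, $\E[u\mid c]=c$, $\Cov(u\mid c)\preceq sI$, and $\E\|c\|^2<\infty$.
\end{lemma}
\begin{proof}
Minimize $\E[-\log p_\nu(u)]$ over measures of mass at most one. The integrand is nonnegative, and the value is finite at a unit point mass. Since $k_c(u)\to0$ as $\|c\|\to\infty$, vague compactness and Fatou's lemma give a minimizer $\nu$. Its mass is one, as otherwise normalization would lower the value.

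Fix $c$. Optimality gives $\E[t^{-1}\log(1-t+tk_c(u)/p_\nu(u))]\le0$ for $0<t\le\frac12$. The integrand is at least $-2\log2$, so Fatou's lemma yields
\[
A(c)\triangleq\E[k_c(u)/p_\nu(u)]\le1\quad\text{for every }c.
\]
Since $\int A\,d\nu=1$, we have $A=1$ $\nu$-almost everywhere. Hence the law of $u$ given $c$ has density $k_c/p_\nu$ with respect to the law of $u$. The identity $k_{c+sh}(u)=k_c(u)e^{\langle h,u-c\rangle-s\|h\|^2/2}$ now shows that $A(c+sh)\le1$ is exactly \eqref{subg}. The remaining claims follow by expanding \eqref{subg} at $h=0$ and by Jensen's inequality.
\end{proof}

\section{Estimation in a self-selected direction}\label{select}

For $K\ge2$, define
\[
L(K)\triangleq2+\tfrac12\log_2\log(2K).
\]

\begin{theorem}[Selection theorem]\label{selection}
Let $W\subset\R^d$ be nonempty, compact and convex, and let $\Sigma\succ0$. Let $B_1,\dots,B_K\in\R^{n\times d}$ satisfy $\tr(B_k\Sigma B_k^\top)\le\tau^2$, and let $B:W\to\operatorname{conv}\{B_1,\dots,B_K\}$ be any map. There is a randomized estimator $\widehat w=\widehat w(y)$, taking finitely many values in $W$, such that
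\[
\sup_{w\in W}\ \E_{y\sim\mathcal N(w,\Sigma)}\big\|B(\widehat w)(\widehat w-w)\big\|^2\le25\,\tau^2L(K)^2 .
\]
\end{theorem}

After a linear change of variables and a rescaling of the tests, we may take $\Sigma=I$ and $\|B_k\|_F\le\tau=1$. We first treat a random $w$ with a known prior. We look for a label $c$, computed from $y$, given which $w$ has small variance in all $K$ tests.

Lemma \ref{cluster} applied to $y$ localizes $y$. It need not localize $w$, because the label may select atypical noise. Algorithm \ref{alg1} instead splits $y$ into $J$ independent copies and clusters the first copy jointly with the successive differences. The last copy is the sum of these features, so it is localized. The differences are pure noise, and we will see that this forces the selection bias to decay geometrically along the chain. The noise in the last copy is then almost unaffected by the label.

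\begin{algorithm}[ht]
\caption{Chained clustering, for a given prior on $w$}\label{alg1}
\emph{Initialize:} Set $J\triangleq1+\lceil\frac12\log_2\log(2K)\rceil$, so that $2\le J\le L(K)$.

\emph{Split:} Draw independent $\varepsilon_1,\dots,\varepsilon_J\sim\mathcal N(0,I_d)$, with average $\bar\varepsilon$. Set $Y_j\triangleq y/\sqrt J+\varepsilon_j-\bar\varepsilon$.

\emph{Difference:} Set $u_1\triangleq Y_1$ and $u_j\triangleq Y_j-Y_{j-1}$ for $2\le j\le J$.

\emph{Return:} The label $c=(c_1,\dots,c_J)$ given by Lemma \ref{cluster} for $u=(u_1,\dots,u_J)$ and $s=9$.
\end{algorithm}

\subsection{Bias analysis}

\begin{proposition}\label{decomp}
Let $w$ have a finitely supported law on $\R^d$, let $y\mid w\sim\mathcal N(w,I)$, and let $\|B_k\|_F\le1$ for $k\in[K]$. The label returned by Algorithm \ref{alg1} satisfies
\[
\E\max_{k\in[K]}\tr\big(B_k\Cov(w\mid c)B_k^\top\big)\le20J^2 .
\]
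\end{proposition}
\begin{proof}
Put $\omega\triangleq w/\sqrt J$ and $g_j\triangleq Y_j-\omega$. The $g_j$ are jointly Gaussian and independent of $w$. A covariance computation shows that they are independent and standard. We have
\begin{equation}\label{features}
u_1=\omega+g_1,\qquad u_j=g_j-g_{j-1}\ \ (j\ge2),\qquad \textstyle\sum_ju_j=\omega+g_J .
\end{equation}
Given $u$, the label $c$ is independent of $(w,g_1,\dots,g_J)$. Define
\[
e_j\triangleq c_j-\E[c_j\mid u]\ \ (j\le J),\qquad e_{J+1}\triangleq0,\qquad \mn{T}\triangleq\Big(\E\max_k\|B_kT\|^2\Big)^{1/2}.
\]
The last expression is a seminorm on square-integrable random vectors $T$. By Jensen's inequality, conditional expectations do not increase it.

\emph{Step 1: the bias of each noise vector.} Let $\psi$ be bounded and measurable. The kernel $k_c$ and its gradient are uniformly bounded, so we may differentiate under the integral in \eqref{channel}. This gives
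\begin{equation}\label{score}
\nabla_{u_j}\E[\psi(c)\mid u]=\tfrac19\E[\psi(c)e_j\mid u].
\end{equation}
The right side is square-integrable. By \eqref{features}, $\nabla_{g_j}=\nabla_{u_j}-\nabla_{u_{j+1}}$, with the second term absent for $j=J$. Gaussian integration by parts, for each fixed $w$, gives $\E[\psi(c)g_j]=\frac19\E[\psi(c)(e_j-e_{j+1})]$. Since $\psi$ is arbitrary,
\begin{equation}\label{bias}
\E[g_j\mid c]=\tfrac19\E[e_j-e_{j+1}\mid c],\qquad 1\le j\le J.
\end{equation}

\emph{Step 2: geometric decay.} For $2\le j\le J$, Lemma \ref{cluster}, \eqref{features} and \eqref{bias} give
\[
c_j=\E[g_j-g_{j-1}\mid c]=\tfrac19\E[2e_j-e_{j-1}-e_{j+1}\mid c].
\]
Write $a_j\triangleq\mn{e_j}$. Since $a_j\le2\mn{c_j}$, we obtain $9a_j\le2(2a_j+a_{j-1}+a_{j+1})$, that is,
\[
5a_j\le2a_{j-1}+2a_{j+1}.
\]
If $a_{j+1}\le a_j/2$, this implies $a_j\le a_{j-1}/2$. Backward induction from $a_{J+1}=0$ therefore gives $a_J\le2^{1-J}a_1$.

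\emph{Step 3: the initial size.} Let $T\triangleq(u_1-c_1)/3$. By \eqref{subg}, $\E e^{\langle h,T\rangle}\le e^{\|h\|^2/2}$ for all $h$. Let $\gamma$ be an independent standard Gaussian vector in $\R^n$. Let $\lambda_l$ be the eigenvalues of $B_kB_k^\top$, whose sum is at most one. Then
\[
\E e^{\|B_kT\|^2/4}=\E e^{\langle\gamma,B_kT\rangle/\sqrt2}\le\E e^{\|B_k^\top\gamma\|^2/4}=\prod_l(1-\lambda_l/2)^{-1/2}\le\sqrt2 .
\]
Summing over $k$ and applying Jensen's inequality gives $\mn{T}^2\le4\log(2K)$. Since $e_1=3(\E[T\mid u]-T)$, we have $a_1\le12\sqrt{\log(2K)}$. By Step 2 and the choice of $J$,
\begin{equation}\label{last}
\mn{e_J}\le12 .
\end{equation}

\emph{Step 4: the last noise vector.} Let $B_c$ be the first of $B_1,\dots,B_K$ that attains the maximum in the statement. It is a measurable function of $c$. Apply \eqref{score} to the entries of the bounded matrix $H(u)\triangleq\E[B_c^\top B_c\mid u]$, and integrate by parts once in $g_J$:
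\[
\E\|B_cg_J\|^2=\E[g_J^\top H(u)g_J]=\E\|B_c\|_F^2+\tfrac19\E\langle B_ce_J,B_cg_J\rangle .
\]
Let $t^2$ denote the left side. By \eqref{last} and the Cauchy--Schwarz inequality, $t^2\le1+\frac43t$. Hence $t\le2$.

\emph{Step 5: localization of $w$.} By Lemma \ref{cluster}, given $c$ the vector $\sum_j(u_j-c_j)$ has mean zero and covariance at most $9JI$. Moreover, \eqref{features} gives
\[
\omega-\sum_jc_j=\sum_j(u_j-c_j)-g_J .
\]
The triangle inequality and Step 4 now give $\E\|B_c(\omega-\sum_jc_j)\|^2\le(3\sqrt J+2)^2$. Since $B_c$ is a function of $c$, replacing $\sum_jc_j$ by $\E[\omega\mid c]$ cannot increase the left side. Multiplying by $J$ and using $J\ge2$, we conclude that
\[
\E\tr\big(B_c\Cov(w\mid c)B_c^\top\big)\le(3J+2\sqrt J)^2\le(3+\sqrt2)^2J^2\le20J^2.\qedhere
\]
\end{proof}

\subsection{Removal of the prior}

\begin{proof}[Proof of Theorem \ref{selection}]
Let $W_0$ be a finite $\alpha$-net of $W$, and consider randomized estimators with values in $W_0$. The loss is $\ell(v,w)\triangleq\|B(v)(v-w)\|^2$.

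Fix a prior on $W_0$ and run Algorithm \ref{alg1}. Since $W$ is convex, $\E[w\mid c]\in W$. Let $\widehat w$ be a nearest point of $W_0$ to $\E[w\mid c]$. The function $B\mapsto\tr(B\Cov(w\mid c)B^\top)$ is convex, and $\|B(\widehat w)\|_F\le1$. Proposition \ref{decomp} therefore shows that the Bayes risk of $\widehat w$ is at most $20J^2+\alpha^2$.

The risk vectors of all estimators form a convex subset of $\R^{W_0}$. Suppose it missed the open orthant in which every coordinate is less than $20J^2+2\alpha^2$. A separating hyperplane would then have a nonnegative normal. After normalization, this is a prior under which every estimator has risk at least $20J^2+2\alpha^2$, a contradiction. Hence a single estimator has risk less than $20J^2+2\alpha^2$ at every $w\in W_0$.

Finally, let $D_W$ be the diameter of $W$. Moving $w$ by at most $\alpha$ within $W$ changes the loss by at most $2D_W\alpha$, and changes the law of $y$ by at most $\alpha$ in total variation. The loss is at most $D_W^2$. Thus the risk on all of $W$ is at most $20J^2+2\alpha^2+(2D_W+D_W^2)\alpha$. For small $\alpha$, this is at most $25L(K)^2$.
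\end{proof}

\section{Equilibrium selection in stochastic weakly convex games}\label{games}

Two facts allow us to apply Theorem \ref{selection}. The admissible fields form a convex set, and each of them has an equilibrium that is certified by its value at a single profile.

\subsection{Gaussian shocks of known covariance}

\emph{Assumption B.} The shocks $(Z_i(x,\xi))_{i\in[N],\,x\in X^r}$ form a Gaussian field whose covariance is known.
\vspace{5pt}

An example is $Z_i=\sum_l\xi_l\psi_{il}(x)$, with any finite number of known Lipschitz functions $\psi_{il}$ and independent standard Gaussians $\xi_l$. This covers Gaussian cost and demand coefficients in nonsmooth Nash--Cournot games. The expected objectives $f_i$ are unknown and need not have a parametric form.

Given $\epsilon>0$, set
\begin{equation}\label{param}
\delta\triangleq\min\Big\{\frac r2,\ \frac{\eta\epsilon^2}{24NG},\ \frac{\epsilon D}{6NG}\Big\},\qquad L\triangleq2+\tfrac12\log_2\!\Big(n\log\frac{12nD^2}{\delta^2}\Big).
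\end{equation}
Let $z_1,\dots,z_K$ be an $h$-net of $X$ with $h\triangleq\delta^2/(2nD)$ and $2\le K\le(3D/h)^n$, repeating a point if necessary. Then $L(K)\le L$.

Let $W\subset\R^{nK}$ consist of the tables $(F(z_k))_{k\in[K]}$ of all fields $F:X\to\R^n$ that satisfy the bounds \eqref{Vreg}. This set is convex, and it is compact by the Arzel\`a--Ascoli theorem. For such a field, take $x$ with $\gap(x,F(x))=0$ and a net point $z_k$ within $h$ of $x$. Then
\[
\gap(z_k,F(z_k))\le(nD/\delta+1)\sqrt NGh\le NG\delta .
\]
So for each $v\in W$ we can fix an index $k(v)$ with $\gap(z_{k(v)},v_{k(v)})\le NG\delta$. Let $B_k$ extract the $k$th block of a table.

\begin{algorithm}[ht]
\caption{Equilibrium selection under Gaussian shocks}\label{alg2}
\emph{Initialize:} Construct the net, the set $W$ and the map $B(v)\triangleq B_{k(v)}$.

\emph{Average:} Let $y$ be the average of the $m$ tables $(V(z_k)+\zeta^\delta(z_k,\xi_j))_{k\in[K]}$, plus an independent $\mathcal N(0,\frac{\sigma^2}{nm}I)$ vector.

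\emph{Estimate:} Draw $\widehat w(y)$ from the estimator of Theorem \ref{selection}.

\emph{Return:} $\widehat x\triangleq z_{k(\widehat w)}$.
\end{algorithm}

\begin{theorem}[Sample complexity under Gaussian shocks]\label{main}
Suppose Assumptions A and B hold and $\eta\rho\le\frac12$. Let $\epsilon>0$, and let $L$ be given by \eqref{param}. If
\[
m\ge800\,\sigma^2L^2/\epsilon^2,
\]
then the output of Algorithm \ref{alg2} satisfies the following.

\noindent(i) (Approximate QNE) $\E[R(\widehat x)^2]\le\epsilon^2$.

\noindent(ii) (Approximate Nash equilibrium) If $\rho=0$, then $\E[\Psi(\widehat x)]\le\epsilon D$.
\end{theorem}
\begin{proof}
The table $w\triangleq(V(z_k))_k$ lies in $W$. Averages and derivatives of a Gaussian field are Gaussian, so $y\sim\mathcal N(w,\Sigma)$ with $\Sigma$ known. The added noise makes $\Sigma\succ0$, and each diagonal block of $\Sigma$ has trace at most $\tau^2\triangleq2\sigma^2/m$.

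Put $b\triangleq B(\widehat w)\widehat w$ and $\Delta\triangleq\|b-V(\widehat x)\|=\|B(\widehat w)(\widehat w-w)\|$. By Theorem \ref{selection},
\[
\E\Delta^2\le50\sigma^2L^2/m\le\epsilon^2/16 .
\]
By the choice of $k(\cdot)$, we have $\gap(\widehat x,b)\le NG\delta$. Lemma \ref{transfer} thus applies with $\kappa\le3NG\delta\le\min\{\eta\epsilon^2/8,\epsilon D/2\}$. It gives $R(\widehat x)\le2\Delta+\epsilon/2$ and, when $\rho=0$, $\Psi(\widehat x)\le D\Delta+\epsilon D/2$. Both claims follow.
\end{proof}

\begin{remark}
Since $N\le n$, we have $L=\mathcal O(\log n+\log\log Q)$ with $Q\triangleq16+D/r+G/\epsilon+GD/(\eta\epsilon^2)$. At a fixed total noise level $\sigma$, the number of players enters only logarithmically. The strength of their coupling enters only through $\log\log G$. A union bound over the same net would give the factor $\log K$, which is of order $n\log(nQ)$, in place of $L^2$.
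\end{remark}

\subsection{Smooth bounded shocks of unknown law}

We now drop Assumption B. The expected game may still be nonsmooth.

\vspace{5pt}
\emph{Assumption C.} There is a known $M\ge\sigma$ such that, for every $\xi$, the field $\zeta(\bullet,\xi)$ exists on $X^r$, has norm at most $M$, and is $(M/D)$-Lipschitz.

\begin{theorem}[Distribution-free bound for large samples]\label{free}
There is an absolute constant $C$ with the following property. For every $m\ge C(3nM^2/\sigma^2)^{3n+3}$ there is a rule, depending only on $m$, the sets $X_i$ and $D,r,G,\eta,\sigma,M$, such that for every game satisfying Assumptions A and C with $\eta\rho\le\frac12$,
\[
\mathbb P\Big[R(\widehat x)\le\frac{C\sigma}{\sqrt m}\log\!\Big(2n\log\frac{eM}\sigma\Big)\Big]\ge0.9 .
\]
\end{theorem}
\begin{proof}
Use two independent batches of size $m'\triangleq\lfloor m/2\rfloor$. Take $\delta$ from \eqref{param} with $\epsilon=\sigma/\sqrt{m'}$. The batches give averaged fields $V+\zeta'$ and $V+\zeta''$. The first batch will reduce the problem to a dimension that does not depend on $m$.

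\emph{Step 1: reduction to a coarse net.} Let $z_1,\dots,z_K$ now be an $h$-net with $h\triangleq D\sigma^2/(nM^2)$ and $2\le K\le(3nM^2/\sigma^2)^n$. Let $\chi_k(x)$ be proportional to $(2h-\|x-z_k\|)_+$, normalized to sum to one. For a table $v$, put $\mathcal Iv\triangleq\sum_k\chi_kv_k$. We apply $\mathcal I$ to a field through its table. Define
\[
w\triangleq(V(z_k))_k,\qquad F_v\triangleq(V+\zeta')-\mathcal I(V+\zeta')+\mathcal Iv .
\]
For every table $v$, the field $F_v$ is continuous and is determined by the first batch. Also,
\[
\sup_X\|F_w-V\|=\sup_X\|\zeta'-\mathcal I\zeta'\|\le\Omega\triangleq\sup_{\|x-x'\|\le2h}\|\zeta'(x)-\zeta'(x')\|.
\]
Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{pinelis} gives
\[
\mathbb P\big[\|\zeta'(x)-\zeta'(x')\|>tM\|x-x'\|/(D\sqrt{m'})\big]\le2e^{-t^2/2}.
\]
For such increments, Dudley's chaining bound \cite[Chapter 11]{lt} controls the modulus of continuity by the entropy integral:
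\begin{equation}\label{chain}
\E\Omega\le\frac{CM}{D\sqrt{m'}}\int_0^{2h}\sqrt{n\log(1+2D/t)}\,dt\le CM\sqrt{\frac{nh}{Dm'}}=\frac{C\sigma}{\sqrt{m'}} .
\end{equation}
Let $W\triangleq\{v:\max_k\|v_k\|\le\sqrt NG\}$, which contains $w$. For $v\in W$, let $z(v)$ be the first point of a fixed countable dense subset of $X$ with $\gap(z,F_v(z))\le NG\delta$. Set $B(v)\triangleq\sum_k\chi_k(z(v))B_k$. Lemma \ref{transfer}, with $b=F_v(z(v))$, gives
\begin{equation}\label{red}
R(z(v))\le2\|B(v)(v-w)\|+2\Omega+\sigma/\sqrt{m'}\qquad\text{for all }v\in W.
\end{equation}

\emph{Step 2: Gaussian approximation.} Let $S$ be the covariance of the table $(\zeta^\delta(z_k,\xi))_k$. This table has dimension $nK$ and norm at most $M\sqrt K$. Let $\widehat S$ be the sample covariance of the observed tables in the first batch. Put
\[
\beta\triangleq\frac{(nKM^2/\sigma^2)^{3/2}}{\sqrt{m'}},\qquad\theta\triangleq\frac n{\sigma^2}\|\widehat S-S\|_* .
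\]
We have $\tr\widehat S\le2KM^2$ and $\E\|\widehat S-S\|_F\le CKM^2/\sqrt{m'}$. Since $\|\cdot\|_*\le\sqrt{nK}\|\cdot\|_F$, it follows that $\E\theta\le C\beta$.

Let $y$ be the table of $V+\zeta''$ plus an independent $\mathcal N(0,\frac{\sigma^2}{nm'}I)$ vector, and let $\widehat\Sigma\triangleq(\widehat S+\sigma^2I/n)/m'$. We claim that, given the first batch,
\begin{equation}\label{tv}
d_{\rm TV}\big(\operatorname{law}(y),\mathcal N(w,\widehat\Sigma)\big)\le C(\theta+\beta).
\end{equation}
This follows by Lindeberg's replacement argument. Rescale $y-w$ so that the added noise is a standard Gaussian vector $g$. For measurable $\psi$ with values in $[0,1]$, the function $a\mapsto\E\psi(a+g)$ has second and third derivatives bounded by $C$ in every unit direction. Replace the $m'$ centered summands, one at a time, by Gaussians whose covariance before rescaling is $\widehat S$. In each Taylor expansion the first-order terms agree, the second-order terms differ by at most $C\theta/m'$, and the remainders are at most $C\beta/m'$. Summing proves \eqref{tv}.

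\emph{Step 3: selection.} The hypothesis on $m$ makes $\beta$ smaller than any prescribed absolute constant. Hence, with probability at least $0.98$ over the first batch, $\theta\le1$ and the right side of \eqref{tv} is at most $0.02$. On this event, the diagonal blocks of $\widehat\Sigma$ have trace at most $\tau^2\triangleq3\sigma^2/m'$.

Whenever this trace bound holds, apply to $y$ the estimator of Theorem \ref{selection} for $W$, $\widehat\Sigma$ and $B$, and return $\widehat x\triangleq z(\widehat w)$. Otherwise return any point. On the event above, Chebyshev's inequality and \eqref{tv} give $\|B(\widehat w)(\widehat w-w)\|\le50\tau L(K)$ with conditional probability at least $0.97$. By \eqref{chain}, $\Omega\le C\sigma/\sqrt{m'}$ with probability at least $0.98$. Since $L(K)\le C\log(2n\log(eM/\sigma))$, the result follows from \eqref{red}.

For measurability, round $\widehat S$ to a rational positive semidefinite matrix with negligible error. The estimator uses $B$ only on a finite net, so only countably many estimators occur.
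\end{proof}

\section{Lower bounds and comparisons}\label{lower}

Three elementary examples place Theorem \ref{main} in context.

\begin{proposition}\label{lb}
Let $0<\epsilon\le1/256$ and $\eta=r=1$. Among games satisfying Assumptions A and B with $\rho\le\frac12$ and with $G,D$ bounded by absolute constants, the following hold.

\noindent(i) A rule that guarantees $\E[R(\widehat x)]\le\epsilon$ needs $m\ge\sigma^2/(512\epsilon^2)$, already for $n=1$.

\noindent(ii) For $n\ge2$, there is a convex two-player game whose sample average game almost surely has a unique equilibrium $\bar x$, and $R(\bar x)\ge\min\{\frac12,\frac\sigma{12}\sqrt{(n-1)/m}\}$ with probability at least $\frac12$.

\noindent(iii) For $n\ge4$, a rule that guarantees $\Psi(\widehat x)\le\epsilon$ with probability at least $\frac12$ needs $m\ge n\sigma^2/(3000\epsilon^2)$, already for one weakly convex player.
\end{proposition}
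\begin{proof}
(i) Take $X=[-1,1]$, $f(x)=x^2/2-ax$ with $a=\pm8\epsilon$, and $Z=\sigma\xi x$ with $\xi\sim\mathcal N(0,1)$. Then $R(x)=|x-a|/2$, so the two residuals at any point sum to at least $8\epsilon$. The two sample laws have Kullback--Leibler divergence $128m\epsilon^2/\sigma^2$. If this is at most $\frac14$, their total variation distance is less than $\frac12$ by Pinsker's inequality. One of the two expected residuals then exceeds $2\epsilon$.

(ii) Let $X_1=[-1,1]$, and let $X_2$ be the unit ball of $\R^{n-1}$. Take $f_1=x_1^2/2$, $f_2=0$, $\xi\sim\mathcal N(0,I_{n-1})$, and
\[
Z_1=-\tfrac\sigma3\langle\xi,x_2\rangle x_1,\qquad Z_2=-\tfrac\sigma{3\sqrt{n-1}}\langle\xi,x_2\rangle .
\]
On $X^r$ we have $\E\|\zeta\|^2\le5\sigma^2/9$. If $\bar\xi$ is the sample mean, the unique sample equilibrium is $\bar x_2=\bar\xi/\|\bar\xi\|$ and $\bar x_1=\min\{1,\sigma\|\bar\xi\|/3\}$. Its residual is $\bar x_1/2$. The claim follows because the median of the chi-squared variable $m\|\bar\xi\|^2$ exceeds $(n-1)/4$.

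(iii) Let $X$ be the unit ball. It contains $2^n$ points $z_k$ at mutual distance at least $\frac12$. The functions $\phi_k(x)\triangleq(1-16\|x-z_k\|^2)_+^2$ are $16$-Lipschitz and $64$-weakly convex, and they are positive on disjoint sets. Take $f=-2\epsilon\phi_k$ with $k$ uniform, and $Z=\frac\sigma{16}\sum_l\xi_l\phi_l$ with independent standard Gaussians $\xi_l$. A point with $\Psi\le\epsilon$ identifies $k$. Each sample law has divergence $512m\epsilon^2/\sigma^2$ from the sample law for $f=0$. By Fano's inequality, the success probability is at most $(512m\epsilon^2/\sigma^2+\log2)/(n\log2)$, which gives the claim.
\end{proof}

\begin{remark}
Part (i) shows that Theorem \ref{main} is optimal up to the factor $L^2$. Part (ii) shows that no choice among the equilibria of the sample average game can match it. Part (iii) shows that relaxing Nash equilibria to QNE saves exponentially in the dependence on $n$, even when a Nash equilibrium exists.
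\end{remark}

\section{Concluding remarks}\label{concl}

Under Gaussian shocks of known covariance, an arbitrary Lipschitz weakly convex game needs nearly as few scenarios as a one-dimensional convex problem. In this model, contractivity, monotonicity and potentiality can reduce the worst-case amount of data by at most a squared logarithm, although they remain important for computation. For smooth bounded shocks of unknown law, the same dependence on the dimension holds at large sample sizes.

Several questions remain. We do not know whether the factor $\log\log K$ in Theorem \ref{selection} is necessary. Theorem \ref{free} gives no guarantee below its exponential threshold, and we have not determined the smallest valid threshold. Finally, our estimator comes from a minimax argument on a very large finite set. It would be useful to find classes of games in which it can be computed efficiently.

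\end{document}
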